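\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Quantitative Gaussian Product Inequalities\\ for Two Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a non-degenerate centered Gaussian pair $(X,Y)$ and nonzero $\alpha,\beta\in(-1,2]$, an inequality of Hu, Zhao and Zhou says that the covariance of $|X|^\alpha/\alpha$ and $|Y|^\beta/\beta$ is at least the degree-two term of its Hermite expansion. We ask what becomes of the critical exponent $2$ when $X$ and $Y$ are vectors in $\R^n$ and $\R^m$, the absolute values are replaced by norms, and $\alpha>-n$, $\beta>-m$. For $n,m\ge2$, we prove that the inequality holds for all norms and all non-degenerate covariances if and only if
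$$\alpha\le 3-n\quad\mbox{and}\quad \beta\le 3-m.$$
For all other exponents it holds up to an explicit positive factor that does not depend on the norms. For the first powers of two norms of the same standard Gaussian vector in $\R^n$, the best factor is exactly $\sqrt\pi\,\Gamma(\frac n2)/\Gamma(\frac{n+1}2)-\frac2n$. For $m=n\to\infty$ and fixed exponents, the best factor has order $n^{-1/2}$ if both exponents are at least $1$, and order $n^{-1}$ if one of them is negative.
\end{abstract}

\noindent {\it MSC:} Primary 60E15; secondary 52A21, 62H12

\noindent {\it Keywords:} Gaussian product inequality, Gaussian correlation inequality, Quantitative inequality, Norm, Hypergeometric function.

\section{Introduction}

The Gaussian product inequality (GPI) asserts that every centered Gaussian vector $(X_1,\ldots,X_d)$ satisfies
\begin{equation}\label{gpi}
\E\Big[\prod_{j=1}^d|X_j|^{\alpha_j}\Big]\ge\prod_{j=1}^d\E\big[|X_j|^{\alpha_j}\big],\qquad \alpha_1,\ldots,\alpha_d>0.
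\end{equation}
It was conjectured in this form by Li and Wei \cite{LW}. After partial results such as those of Frenkel \cite{Fr} and Lan et al.\ \cite{LHS}, it was proved by Ouimet and Greaves \cite{OG}. Wei \cite{Wei} treated negative exponents, and Russell and Sun \cite{RS} showed that the inequality is reversed for two exponents of opposite signs. Further results with mixed signs are in \cite{LOS,ZZHS}.

Hu, Zhao and Zhou \cite{HZZ} estimated the gap for two factors. Let $X,Y$ be standard Gaussian variables with correlation $\rho$, and let $\alpha,\beta>-1$ be nonzero. Several of their bounds can be combined into
\begin{equation}\label{hzz}
\frac{\E[|X|^\alpha|Y|^\beta]-\E[|X|^\alpha]\E[|Y|^\beta]}{\alpha\beta}\ge\frac{\rho^2}{2}\,\E[|X|^\alpha]\E[|Y|^\beta],
\end{equation}
valid if $\alpha,\beta\le2$ or $\alpha,\beta>2$. The right side is exactly the degree-two term in the Hermite expansion of the left side. The critical exponent $2$ enters their proof through the sign of the derivative of a hypergeometric function.

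The left side of \eqref{hzz} remains nonnegative when $|X|$ and $|Y|$ are replaced by arbitrary norms of two jointly Gaussian centered vectors. This follows from Royen's Gaussian correlation inequality \cite{Ro}, and for $\alpha,\beta\ge1$ from an earlier inequality of Y.~Hu \cite{Hu}. De, Nadimpalli and Servedio \cite{DNS} made both inequalities quantitative. For functions normalized in $L^2$ with a small degree-two term $W$, their lower bound is of order $W/\log^2(1/W)$. It does not depend on the dimension, but it gives no bound linear in $W$, even for two norms on the plane.

In this note we ask: {\it for which exponents does \eqref{hzz} hold for all norms, and how much is lost for the other exponents?} We have not found this question in the literature.

It turns out that the critical exponent $2$ is the case $n=1$ of a critical exponent $3-n$. Theorem \ref{th1} lists all dimensions and exponents for which the analogue of \eqref{hzz} is true. For all exponents the covariance is at least an explicit multiple of the degree-two term, with no logarithmic loss (Theorem \ref{th3}). The multiple necessarily depends on the dimension. We find its best value when one exponent equals $1$, the other is at least $1$, and the two vectors are $\rho$-correlated copies of each other (Theorem \ref{th2}). We also find its order in high dimension, unless the smaller exponent lies in $(0,1)$ (Corollary \ref{cor3}).

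The proofs use three known tools. They are the Fourier positivity of powers of norms, due to Gardner, Koldobsky and Schlumprecht \cite{GKS} and Koldobsky \cite{Ko}, the second-derivative formula behind Hu's inequality \cite{Hu}, and Royen's differentiation formula \cite{Ro,LM}. We rederive each in the form needed. To make the last two quantitative, we compare the correlated Gaussian pair with a contracted independent pair, and homogeneity turns the contraction into an explicit factor. Our extremal norms have cylinders as unit balls. Cylinders are also classical examples in the Busemann--Petty problem; see \cite{Ga}.

Section 2 states the theorems and their corollaries, Section 3 contains the proofs, and Section 4 closes with some remarks.

\section{Main results}

Let $X\in\R^n$ and $Y\in\R^m$ be jointly Gaussian, centered and not independent, with nonsingular joint covariance. Let $\|\cdot\|_K$ and $\|\cdot\|_L$ be norms on $\R^n$ and $\R^m$ with unit balls $K$ and $L$, and let $|\cdot|$ be the Euclidean norm. Linear changes of variables can be absorbed into the norms, so we assume that $X$ and $Y$ are each standard. Put
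$$C=\E[XY^T].$$
Let $\rho\in(0,1)$ be the largest singular value of $C$, let $k$ be its multiplicity, and set
$$N=n+m-k.$$
For example, $N=n$ if $m=1$, or if $m=n$ and $C=\rho\,\Id$.

Throughout, $\alpha>-n$ and $\beta>-m$ are nonzero. Define
$$A=\frac1\alpha\E\big[\|X\|_K^\alpha(XX^T-\Id)\big],\qquad B=\frac1\beta\E\big[\|Y\|_L^\beta(YY^T-\Id)\big],$$
and
$$D=\frac{\E[\|X\|_K^\alpha\|Y\|_L^\beta]-\E[\|X\|_K^\alpha]\E[\|Y\|_L^\beta]}{\alpha\beta},\qquad Q=\frac12\tr(ACBC^T).$$
Then $Q$ is the degree-two term of $D$, and $Q>0$ (Lemmas \ref{l1} and \ref{l2}). For $n=m=1$, the inequality $D\ge Q$ is \eqref{hzz}.

\begin{thm}\label{th1}
Fix $n,m,\alpha,\beta$. The inequality
\begin{equation}\label{main}
D\ge Q
\end{equation}
holds for all $K$, $L$ and $C$ if and only if one of the following conditions holds:

(a) $\alpha\le3-n$ and $\beta\le3-m$;

(b) $n=m=1$ and $\alpha,\beta>2$;

(c) $(n,\alpha)=(1,2)$ or $(m,\beta)=(1,2)$, in which case $D=Q$.
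\end{thm}

The next two theorems measure the loss outside this range. For $a>0$ and $0<\rho\le1$, let
\begin{equation}\label{kappa}
\kappa(a,\rho):=2\int_0^1(1-t)(1-\rho^2t^2)^{\frac a2-1}dt=\frac{2}{a\rho^2}\left[F\left(-\frac a2,-\frac12;\frac12;\rho^2\right)-1\right],
\end{equation}
where $F$ is the Gauss hypergeometric function. The two expressions agree by termwise integration.

\begin{thm}\label{th2}
If $\alpha,\beta\ge1$, then
\begin{equation}\label{convex}
D\ge\kappa(N+\alpha+\beta-2,\rho)\,Q.
\end{equation}
If $\alpha\ge1$, $\beta=1$ and $C$ is any matrix with $N=n$, then the constant is best possible, that is,
$$\inf_{K,L}\frac DQ=\kappa(n+\alpha-1,\rho).$$
\end{thm}

\begin{thm}\label{th3}
For all nonzero $\alpha>-n$ and $\beta>-m$,
\begin{equation}\label{general}
D\ge Q\int_0^1(1-\rho^2z)^{\frac{3N+\alpha+\beta-4}{2}}dz\ge\frac{2Q}{\max\{2,\,3N+\alpha+\beta-2\}}.
\end{equation}
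\end{thm}

These theorems have the following consequences.

\begin{cor}\label{cor1}
Let $m=n\ge2$.

(i) For $\alpha=\beta=1$, inequality \eqref{main} holds for all $K,L,C$ if and only if $n=2$. For $\alpha=\beta=-1$, it does so if and only if $n\le4$.

(ii) Suppose that $C=\rho\,\Id$, that $\alpha,\beta\le3-n$ have the same sign, and that $K$ is invariant under permutations and sign changes of the coordinates. Then, for every $L$,
$$\E[\|X\|_K^\alpha\|Y\|_L^\beta]\ge\Big(1+\frac{\alpha\beta\rho^2}{2n}\Big)\E[\|X\|_K^\alpha]\E[\|Y\|_L^\beta].$$
\end{cor}

\begin{cor}\label{cor2}
Let $X$ be a standard Gaussian vector in $\R^n$. For any two norms on $\R^n$,
$$\Cov(\|X\|_K,\|X\|_L)\ge\frac{\kappa_n}{2}\tr\Big(\E\big[\|X\|_K(XX^T-\Id)\big]\,\E\big[\|X\|_L(XX^T-\Id)\big]\Big),$$
where
$$\kappa_n=\frac{\sqrt\pi\,\Gamma(\frac n2)}{\Gamma(\frac{n+1}2)}-\frac2n$$
is best possible for every $n$. Thus $\kappa_1=\pi-2$, $\kappa_2=1$, $\kappa_3=\frac\pi2-\frac23$, $\kappa_4=\frac56$, and $\kappa_n\sim\sqrt{2\pi/n}$.
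\end{cor}

\begin{cor}\label{cor3}
Let $m=n$, and let $c_n(\alpha,\beta)$ be the infimum of $D/Q$ over all $K,L,C$. Fix nonzero $\alpha\ge\beta$ and let $n\to\infty$.

(i) If $\beta\ge1$, then
$$\sqrt{\pi}-o(1)\le\sqrt n\,c_n(\alpha,\beta)\le\sqrt{2\pi}+o(1).$$

(ii) If $\beta<0$, then
$$\frac13-o(1)\le n\,c_n(\alpha,\beta)\le\frac{2}{\min\{1,|\beta|\}}+o(1).$$
\end{cor}

\section{Proofs}

We write $f(x)=\|x\|_K^\alpha/\alpha$ and $g(y)=\|y\|_L^\beta/\beta$. Whatever the signs of the exponents, these are increasing functions of the norms. We denote by $Z$ a standard Gaussian variable and put $\mu_a=\E[|Z|^a]$.

\subsection{Preliminaries}

Call a function {\it admissible} if it is even, locally integrable, and bounded by a polynomial outside a compact set. Both $f$ and $g$ are admissible. For admissible $u$ on $\R^n$, define the tensors
$$T_l u=\int u\,\nabla^l\varphi\,dx,$$
where $\varphi$ is the standard Gaussian density. They vanish for odd $l$, and $T_2f=A$, $T_2g=B$. For admissible $u$ on $\R^n$ and $v$ on $\R^m$, put
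$$D(u,v)=\Cov(u(X),v(Y)),\qquad Q(u,v)=\tfrac12\tr\big((T_2u)C(T_2v)C^T\big).$$
Both forms are bilinear and are unchanged when constants are added to $u$ or $v$. We have $D=D(f,g)$ and $Q=Q(f,g)$. With the notation $u^\sigma(x)=u(\sigma x)$, homogeneity gives
\begin{equation}\label{hom}
Q(f^\sigma,g^\sigma)=\sigma^{\alpha+\beta}Q,\qquad\sigma>0.
\end{equation}

For $0\le t\le1$, let $(X,Y_t)$ be a Gaussian pair with standard marginals and cross-covariance $tC$, and let $p_t$ be its density.

\begin{lem}\label{l1}
For admissible $u,v$ and $0\le t\le1$,
\begin{equation}\label{series}
\E[u(X)v(Y_t)]=\sum_{j=0}^\infty q_jt^{2j},\qquad q_j=\frac{\langle T_{2j}u,\,C^{\otimes2j}T_{2j}v\rangle}{(2j)!}.
\end{equation}
In particular, $q_1=Q(u,v)$ and $D(u,v)=\sum_{j\ge1}q_j$.
\end{lem}

\pf In an orthonormal basis that does not depend on $t$, the covariance of $(X,Y_t)$ is diagonal with entries $1+t\gamma$, where $|\gamma|\le\rho$. These entries have positive real part for complex $|t|<1/\rho$. Hence $p_t$ extends holomorphically to this disc, with Gaussian decay that is locally uniform in $t$. So $\iint u(x)v(y)p_t(x,y)\,dx\,dy$ is holomorphic in the disc. The characteristic function of $p_t$ shows that
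\begin{equation}\label{heat}
\partial_tp_t=(\nabla_x\cdot C\nabla_y)p_t.
\end{equation}
Iterating \eqref{heat} and setting $t=0$ gives the Taylor coefficients. \eop

The next lemma is the version for norms of the positivity of influences observed in \cite{DNS}.

\begin{lem}\label{l2}
The matrix $A$ is positive definite and $\tr A=\E[\|X\|_K^\alpha]$. The same holds for $B$, and so $Q>0$.
\end{lem}

\pf Let $e$ be a unit vector, and put $h(s)=\E[f(se+X')]$, where $X'$ is standard Gaussian on $e^\perp$. The function $h$ is even, and it is nondecreasing on $(0,\infty)$ by Anderson's inequality \cite{An}. It is not constant: it tends to $\infty$ if $\alpha>0$, and it is negative and tends to $0$ if $\alpha<0$. Therefore $e^TAe=\Cov(h(Z),Z^2)>0$. The trace is computed from $\E[f(X)|X|^2]=(n+\alpha)\E[f(X)]$, which follows from polar coordinates. \eop

From now on, $\sigma_t=(1-\rho^2t^2)^{1/2}$. It is bounded away from $0$ on $[0,1]$.

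\begin{lem}\label{l3}
If $w\ge0$ is measurable and $w(x,-y)=w(x,y)$, then
$$\E[w(X,Y_t)]\ge\sigma_t^{N}\,\E[w(\sigma_tX,\sigma_tY_0)].$$
\end{lem}

\pf Write $\sigma=\sigma_t$ and $\Delta=\det(\Id-t^2CC^T)$, so that $\Delta\le\sigma^{2k}$. For some matrix $M$,
$$p_t(x,y)=\frac{\exp\big(-\frac12x^T(\Id-t^2CC^T)^{-1}x-\frac12y^T(\Id-t^2C^TC)^{-1}y+x^TMy\big)}{(2\pi)^{(n+m)/2}\Delta^{1/2}}.$$
Both inverse matrices are at most $\sigma^{-2}\Id$, and $\cosh(x^TMy)\ge1$. Thus
$$\frac{p_t(x,y)+p_t(x,-y)}2\ge\frac{\sigma^{-k}}{(2\pi)^{(n+m)/2}}\exp\Big(-\frac{|x|^2+|y|^2}{2\sigma^2}\Big).$$
The right side is $\sigma^{n+m-k}$ times the density of $(\sigma X,\sigma Y_0)$. \eop

All our examples reduce to two scalar variables. Write $x=(x_1,x')$, and call
$$h_f(s)=\E[f(s,X')]$$
the {\it profile} of $f$. Let $Z_1,Z_2$ be standard Gaussian with correlation $\rho$. For even functions $h,\tilde h$ on $\R$, put
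$$D_\rho(h,\tilde h)=\Cov(h(Z_1),\tilde h(Z_2)),\qquad Q_\rho(h,\tilde h)=\frac{\rho^2}2\,\E[h(Z)(Z^2-1)]\,\E[\tilde h(Z)(Z^2-1)].$$
If $C=\rho e_1e_1^T$, then $X'$, $Y'$ and $(X_1,Y_1)$ are independent, so
\begin{equation}\label{rankone}
D=D_\rho(h_f,h_g),\qquad Q=Q_\rho(h_f,h_g).
\end{equation}
Let $\pi_a(s)=|s|^a/a$, so that $\E[\pi_a(Z)(Z^2-1)]=\mu_a$. Nabeya's formula \cite{Na} states that
$\E[|Z_1|^a|Z_2|^b]=\mu_a\mu_bF(-\frac a2,-\frac b2;\frac12;\rho^2)$. For $a,b>0$ and $0<\rho\le1$, it gives
\begin{equation}\label{nab}
\frac{D_\rho(\pi_a,\pi_b)}{Q_\rho(\pi_a,\pi_b)}=\frac{2}{ab\rho^2}\left[F\left(-\frac a2,-\frac b2;\frac12;\rho^2\right)-1\right].
\end{equation}
For $b=1$ this is $\kappa(a,\rho)$.

The following lemma shows that a norm on $\R^n$ with exponent $\alpha$ can imitate an absolute value with exponent $n+\alpha-1$.

\begin{lem}\label{l4}
Let $n\ge2$ and $a=n+\alpha-1>0$. Let $h_\varepsilon$ be the profile of $f$ for the norm $\|x\|_K=\max\{\varepsilon|x_1|,|x'|\}$. There is a constant $\omega>0$ such that, for every $s$,
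$$0\le\frac{h_\varepsilon(s)-h_\varepsilon(0)}{\omega\varepsilon^a}\le\pi_a(s),\qquad\lim_{\varepsilon\to0}\frac{h_\varepsilon(s)-h_\varepsilon(0)}{\omega\varepsilon^a}=\pi_a(s).$$
\end{lem}

\pf Since $\alpha>-(n-1)$, the number $h_\varepsilon(0)$ is finite, and
$$h_\varepsilon(s)-h_\varepsilon(0)=\int_0^{\varepsilon|s|}r^{\alpha-1}\,\mathbf P(|X'|\le r)\,dr.$$
As $r\downarrow0$, the ratio $\mathbf P(|X'|\le r)/r^{n-1}$ increases to a finite limit $\omega>0$. Both assertions follow. \eop

The ratio $D_\rho/Q_\rho$ is unchanged when a profile is multiplied by a positive number or shifted by a constant. By dominated convergence, we may therefore replace $h_\varepsilon$ by $\pi_a$ in this ratio as $\varepsilon\to0$.

Finally, a {\it cutoff} will mean a smooth nonincreasing function $\chi:[0,\infty)\to[0,1]$ that has compact support and equals $1$ near $0$.

\subsection{Proof of Theorem \ref{th1}}

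\textbf{Sufficiency.} Under (c), one of $f,g$ is a quadratic polynomial. Then $q_j=0$ for $j\ge2$ in \eqref{series}, and $D=Q$. Under (b), inequality \eqref{main} is \eqref{hzz}, which is part of \cite[Theorem 2.1]{HZZ}. It remains to treat (a) when (c) fails, so that $\alpha,\beta<2$.

We show that $q_j\ge0$ for all $j\ge1$ when $u=f$ and $v=g$. Every norm is a limit, uniformly on the unit sphere, of norms that are smooth away from $0$. The tensors $T_{2j}f$ converge along such a sequence, so we may assume that both norms are smooth away from $0$.

Fix a cutoff $\chi$ and put $U(x)=\chi(\|x\|_K)$. Then $U\in C_c^\infty(\R^n)$, and $U(x)=\int e^{ix\cdot\xi}\widehat U(\xi)d\xi$ with $\widehat U$ a real even Schwartz function. Let $c=-\int_0^\infty\chi'(r)r^{-\alpha}dr>0$. For $x\ne0$,
$$c\Big(f(x)-\frac1\alpha\Big)=\int_0^\infty\big[\chi(1/s)-U(x/s)\big]s^{\alpha-1}ds,$$
because both sides vanish when $\|x\|_K=1$ and have the same derivative with respect to $\|x\|_K$. For fixed $x$ the integrand has constant sign, so we may apply $T_{2j}$ under the integral. Now $T_{2j}$ annihilates constants for $j\ge1$, and it maps $e^{ix\cdot\xi}$ to $(-1)^j\xi^{\otimes2j}e^{-|\xi|^2/2}$. With $a=n+\alpha-1\in(-1,2]$, we obtain
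\begin{equation}\label{fourier}
T_{2j}f=(-1)^{j+1}\int_{\R^n}\xi^{\otimes2j}e^{-|\xi|^2/2}w_f(\xi)\,d\xi,\qquad w_f(\xi)=\frac1c\int_0^\infty\widehat U(s\xi)s^a\,ds.
\end{equation}
The integrals converge absolutely, since $\int_0^\infty|\widehat U(s\xi)|s^ads=O(|\xi|^{-n-\alpha})$ and $2j>\alpha$.

We next recall why $w_f\ge0$; compare \cite{GKS,Ko}. By homogeneity it suffices to consider a unit vector $\theta$. Let $S(r)$ be the integral of $U$ over the hyperplane $\{x\cdot\theta=r\}$. Brunn's theorem, applied to the level sets of $U$, gives $0\le S(r)\le S(0)$. By Fourier inversion,
$$S(r)=\int_0^\infty\psi(s)\cos(sr)\,ds,$$
where $\psi(s)$ is a positive constant times $\widehat U(s\theta)$. Up to a positive factor, $\int_0^\infty\psi(s)s^ads$ equals
$$\begin{cases}
\int_0^\infty\E[S(rZ)]\,r^{-1-a}dr,&-1<a<0,\\
S(0),&a=0,\\
\int_0^\infty(S(0)-S(r))\,r^{-1-a}dr,&0<a<2,\\
-S''(0),&a=2.
\end{cases}$$
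In the first line we used that $s^a$ is a positive multiple of $\int_0^\infty e^{-s^2r^2/2}r^{-1-a}dr$. In the third we used that it is a positive multiple of $\int_0^\infty(1-\cos sr)r^{-1-a}dr$. All four quantities are nonnegative. Thus $w_f\ge0$, and likewise $w_g\ge0$.

By \eqref{series} and \eqref{fourier},
$$q_j=\frac1{(2j)!}\iint(\xi\cdot C\eta)^{2j}e^{-(|\xi|^2+|\eta|^2)/2}w_f(\xi)w_g(\eta)\,d\xi\,d\eta\ge0,\qquad j\ge1.$$
Hence $D\ge q_1=Q$.

\medskip
\noindent\textbf{Necessity.} Put $H(f)=\E[f(X)(X_1^4-6X_1^2+3)]$, and define $H(g)$ in the same way. For $C=\rho e_1e_1^T$, Lemma \ref{l1} gives
$$D-Q=\frac{\rho^4}{24}H(f)H(g)+O(\rho^6),\qquad\rho\to0.$$
It is therefore enough to find norms with $H(f)H(g)<0$. We use the identity
\begin{equation}\label{h4}
\E[\pi_a(Z)(Z^4-6Z^2+3)]=(a-2)\mu_a
\end{equation}
to establish two facts.

\smallskip
{\it Fact 1. If $\alpha>3-n$, then some norm has $H(f)>0$.} Here $a=n+\alpha-1>2$. For $n=1$ the claim is \eqref{h4}. For $n\ge2$, the norms of Lemma \ref{l4} satisfy $H(f)/(\omega\varepsilon^a)\to(a-2)\mu_a>0$.

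\smallskip
{\it Fact 2. If $\alpha<2$ or $n\ge2$, then some norm has $H(f)<0$.} If $\alpha<2$, take the Euclidean norm. Polar coordinates give
$$H(f)=\frac{3(\alpha-2)}{n(n+2)}\E[|X|^\alpha]<0.$$
If $\alpha\ge2$ and $n\ge2$, take $\|x\|_K=\varepsilon|x_1|+|x'|$. By \eqref{h4} with $a=1$,
$$H(f)=-\varepsilon\mu_1\E[|X'|^{\alpha-1}]+o(\varepsilon),\qquad\varepsilon\to0.$$

Now suppose that (a), (b) and (c) all fail. By symmetry we may assume $\alpha>3-n$. If $m\ge2$ or $\beta<2$, apply Fact 1 to $f$ and Fact 2 to $g$. Otherwise $m=1$, and $\beta>2$ because (c) fails. Then $n\ge2$ because (b) fails, and we apply Fact 2 to $f$ and Fact 1 to $g$. \eop

\subsection{Proof of Theorem \ref{th2}}

First let $u,v$ be smooth even convex functions whose derivatives have polynomial growth, and put $\Phi(t)=\E[u(X)v(Y_t)]$. By \eqref{heat} and integration by parts,
$$\Phi''(t)=\E\big[\tr\big(\nabla^2u(X)\,C\,\nabla^2v(Y_t)\,C^T\big)\big].$$
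The integrand is nonnegative and even in the second variable. Also $T_2(u^\sigma)=\sigma^2\E[(\nabla^2u)(\sigma X)]$, and similarly for $v$. Lemma \ref{l3} therefore gives
$$\Phi''(t)\ge2\sigma_t^{N-4}Q(u^{\sigma_t},v^{\sigma_t}).$$
Since $\Phi'(0)=0$, Taylor's formula yields
\begin{equation}\label{cvx}
D(u,v)\ge2\int_0^1(1-t)\,\sigma_t^{N-4}\,Q(u^{\sigma_t},v^{\sigma_t})\,dt.
\end{equation}

For $\alpha,\beta\ge1$, the functions $f$ and $g$ are convex. Their convolutions with even, nonnegative, compactly supported mollifiers satisfy the assumptions above, and they converge to $f,g$ under a common polynomial bound. So \eqref{cvx} holds for $f,g$. By \eqref{hom} and \eqref{kappa}, it is then exactly \eqref{convex}.

For sharpness, let $\beta=1$ and $N=n$, and put $a=n+\alpha-1$. The constant in \eqref{convex} is then $\kappa(a,\rho)$. After rotating $X$ and $Y$, we may assume that $Ce_1=\rho e_1$. Then $X'$ is independent of $(X_1,Y_1)$, and $X_1,Y_1$ have correlation $\rho$. Take $\|y\|_L=|y_1|+\delta|y'|$. For fixed $K$,
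$$\lim_{\delta\to0}\frac DQ=\frac{D_\rho(h_f,\pi_1)}{Q_\rho(h_f,\pi_1)}.$$
If $n=1$, this is $\kappa(a,\rho)$ by \eqref{nab}. If $n\ge2$, take the norms of Lemma \ref{l4}. The ratio then tends to $\kappa(a,\rho)$ as $\varepsilon\to0$, again by \eqref{nab}. \eop

\subsection{Proof of Theorem \ref{th3}}

In this proof $z=t^2$ and $\sigma=\sigma_t=(1-\rho^2z)^{1/2}$. We prove the inequality
\begin{equation}\label{key}
D(u,v)\ge\int_0^1\sigma^{3N-4}\,Q(u^\sigma,v^\sigma)\,dz
\end{equation}
first for smoothed intersections of slabs, then for symmetric convex bodies, and finally for $f,g$.

\medskip
\noindent\textbf{Step 1: Royen's formula.} Fix a cutoff $\chi$ and vectors $\theta_1,\ldots,\theta_p\in\R^n$ and $\theta'_1,\ldots,\theta'_q\in\R^m$. Let
$$u(x)=\prod_{i=1}^p\chi\big(\tfrac12(\theta_i\cdot x)^2\big),\qquad v(y)=\prod_{j=1}^q\chi\big(\tfrac12(\theta'_j\cdot y)^2\big),\qquad\Psi(z)=\E[u(X)v(Y_t)].$$
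Let $\Sigma(z)$ be the covariance matrix of the $p+q$ variables $\theta_i\cdot X$ and $\theta'_j\cdot Y_t$. For $I\subset\{1,\ldots,p\}$ and $J\subset\{1,\ldots,q\}$, let $d_{IJ}(z)$ be the corresponding principal minor of $\Sigma(z)$.

Denote by $G_I$ the Gram determinant of $(\theta_i)_{i\in I}$ and by $\Pi_I$ the orthogonal projection onto their span. Define $G'_J$ and $\Pi'_J$ likewise. Taking a Schur complement gives
\begin{equation}\label{minor}
d_{IJ}(z)=G_IG'_J\det\big(\Id-z\,\Pi_IC\Pi'_JC^T\Pi_I\big).
\end{equation}
If one of the two families is linearly dependent, both sides are zero. If $I$ or $J$ is empty, $d_{IJ}$ is constant.

Let $(\mathbf X,\mathbf Y_t)\in\R^{3n}\times\R^{3m}$ consist of three independent copies of $(X,Y_t)$. For $\mathbf x=(x^{(1)},x^{(2)},x^{(3)})$, put $s_i=\frac12\sum_{l=1}^3(\theta_i\cdot x^{(l)})^2$ and
$$u_I(\mathbf x)=\prod_{i\in I}(-\chi'(s_i))\prod_{i\notin I}\chi(s_i).$$
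Define $v_J$ in the same way. These functions are even and nonnegative. Royen's formula \cite{Ro,LM} reads
\begin{equation}\label{royen}
\Psi'(z)=-\frac12\sum_{I,J\ne\emptyset}d_{IJ}'(z)\,\E[u_I(\mathbf X)v_J(\mathbf Y_t)].
\end{equation}

To check it, replace the $p+q$ copies of $\chi$ by exponentials $e^{-\lambda_is}$ and $e^{-\lambda'_js}$ with nonnegative parameters, and let $\Lambda$ be the diagonal matrix of these parameters. Then
$$\Psi(z)=\det(\Id+\Lambda\Sigma(z))^{-1/2},\qquad\det(\Id+\Lambda\Sigma(z))=\sum_{I,J}d_{IJ}(z)\prod_{i\in I}\lambda_i\prod_{j\in J}\lambda'_j,$$
and the expectation in \eqref{royen} equals $\det(\Id+\Lambda\Sigma(z))^{-3/2}\prod_I\lambda_i\prod_J\lambda'_j$. So \eqref{royen} holds for exponentials. After integration in $z$, the identity is multilinear in the $p+q$ functions, and it is preserved under uniform convergence of these functions and their first derivatives. Polynomials in $e^{-s}$ approximate $\chi$ in this sense, because $r\mapsto\chi(-\log r)$ extends to a $C^1$ function on $[0,1]$. The right side of \eqref{royen} is continuous in $z$, so \eqref{royen} follows.

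\medskip
\noindent\textbf{Step 2: Comparison with $z=0$.} Let $I,J\ne\emptyset$. The matrix $\Pi_IC\Pi'_JC^T\Pi_I$ has at most $|I|$ nonzero eigenvalues $\nu_l$, all in $(0,\rho^2]$. By \eqref{minor},
\begin{equation}\label{dcomp}
-d'_{IJ}(z)=G_IG'_J\sum_l\nu_l\prod_{l'\ne l}(1-z\nu_{l'})\ge\sigma^{2(|I|+|J|-2)}\big(-d'_{IJ}(0)\big)\ge0.
\end{equation}
For the pair $(\mathbf X,\mathbf Y_t)$, the numbers $n,m,k$ are tripled and $\rho$ is unchanged. Lemma \ref{l3} gives
\begin{equation}\label{ecomp}
\E[u_I(\mathbf X)v_J(\mathbf Y_t)]\ge\sigma^{3N}\,\E[u_I(\sigma\mathbf X)]\,\E[v_J(\sigma\mathbf Y_0)].
\end{equation}

By Lemma \ref{l1}, $\Psi'(0)=Q(u,v)$. Now keep $\sigma$ fixed, and apply \eqref{royen} at $0$ to the vectors $\sigma\theta_i$ and $\sigma\theta'_j$. This scaling multiplies $d_{IJ}$ by $\sigma^{2(|I|+|J|)}$, so
$$Q(u^\sigma,v^\sigma)=-\frac12\sum_{I,J\ne\emptyset}\sigma^{2(|I|+|J|)}d'_{IJ}(0)\,\E[u_I(\sigma\mathbf X)]\,\E[v_J(\sigma\mathbf Y_0)].$$
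We compare this sum with \eqref{royen} term by term, using \eqref{dcomp} and \eqref{ecomp}. The powers involving $|I|+|J|$ cancel, and we get
$$\Psi'(z)\ge\sigma^{3N-4}Q(u^\sigma,v^\sigma).$$
Integration over $z$ proves \eqref{key} for these $u,v$. Note that the bound does not involve the numbers $p,q$ of slabs.

\medskip
\noindent\textbf{Step 3: Powers of norms.} Both sides of \eqref{key} are continuous under bounded pointwise convergence of $u$ and $v$. We let $\chi$ tend to $\mathbf 1_{[0,1/2]}$ and then let $p,q\to\infty$. Every symmetric convex body is a countable intersection of symmetric slabs, so \eqref{key} holds for $u=\mathbf 1_{rK}$ and $v=\mathbf 1_{sL}$ for all $r,s>0$.

For $x\ne0$,
$$f(x)-\frac1\alpha=\int_0^\infty\big[\mathbf 1_{\{r\ge1\}}-\mathbf 1_{rK}(x)\big]r^{\alpha-1}dr,$$
and similarly for $g$. For fixed $x$ the integrand has constant sign, which justifies Fubini's theorem. Integrating \eqref{key} against $r^{\alpha-1}s^{\beta-1}dr\,ds$, we obtain \eqref{key} for $f,g$. By \eqref{hom}, this is the first inequality in \eqref{general}.

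For the second inequality, put $\gamma=(3N+\alpha+\beta-4)/2$. The integral in \eqref{general} is at least $1$ if $\gamma\le0$. If $\gamma>0$, it is at least $\int_0^1(1-z)^\gamma dz=1/(\gamma+1)$. \eop

\subsection{Proofs of the corollaries}

\textbf{Corollary \ref{cor1}.} Part (i) is a special case of Theorem \ref{th1}. In part (ii), the symmetries of $K$ force $A$ to be a multiple of $\Id$. By Lemma \ref{l2},
$$Q=\frac{\rho^2}{2n}\E[\|X\|_K^\alpha]\E[\|Y\|_L^\beta],$$
and \eqref{main} gives the claim. \eop

\noindent\textbf{Corollary \ref{cor2}.} Apply \eqref{convex} with $\alpha=\beta=1$ and $C=\rho\,\Id$, and let $\rho\uparrow1$. The constant tends to $\kappa(n,1)$, and a beta integral gives
\begin{equation}\label{kone}
\kappa(a,1)=\frac{\sqrt\pi\,\Gamma(\frac a2)}{\Gamma(\frac{a+1}2)}-\frac2a\sim\sqrt{\frac{2\pi}a}\qquad(a\to\infty).
\end{equation}
The sharpness argument for Theorem \ref{th2} applies without change when $Y=X$, since \eqref{nab} holds at $\rho=1$. \eop

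\noindent\textbf{Corollary \ref{cor3}.} We have $N\le2n-1$. The function $\kappa(a,\rho)$ is nonincreasing in $a$, and for $a\ge2$ it is nonincreasing in $\rho$. For large $n$, Theorem \ref{th2} therefore gives $c_n\ge\kappa(2n+\alpha+\beta-3,1)$ in case (i), and Theorem \ref{th3} gives $c_n\ge2/(6n+\alpha+\beta-5)$ in case (ii). Together with \eqref{kone}, this proves both lower bounds.

For the upper bounds, let $n$ be large and put $a=n+\alpha-1$. By \eqref{rankone} and Lemma \ref{l4}, for every $L$ and every $\rho\in(0,1)$,
\begin{equation}\label{upper}
c_n\le\frac{D_\rho(\pi_a,h_g)}{Q_\rho(\pi_a,h_g)}.
\end{equation}

In case (i), take $\|y\|_L=\delta|y_1|+|y'|$. As $\delta\to0$, the function $(h_g-h_g(0))/\delta$ converges to $\E[|Y'|^{\beta-1}]\,\pi_1$ under a fixed polynomial bound. So $c_n\le\kappa(a,\rho)$ by \eqref{nab}. We let $\rho\uparrow1$ and use \eqref{kone}.

In case (ii), $g$ is negative. Putting $\tau=\E[Y_1^2\|Y\|_L^\beta]/\E[\|Y\|_L^\beta]$, we have
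$$D_\rho(\pi_a,h_g)\le\frac{\mu_a}a\,|\E[g(Y)]|,\qquad Q_\rho(\pi_a,h_g)=\frac{\rho^2\mu_a}2\,(1-\tau)\,|\E[g(Y)]|.$$
Letting $\rho\uparrow1$ in \eqref{upper} gives $c_n\le2/(a(1-\tau))$. Take $\|y\|_L=|y_1|+\delta|y'|$ and let $\delta\downarrow0$. If $\beta>-1$, then $\tau\to\mu_{\beta+2}/\mu_\beta=1+\beta$ by monotone convergence. If $\beta\le-1$, then $\E[\|Y\|_L^\beta]\to\infty$, and for every $r>0$,
$$\tau\le r^2+\frac{\E[|Y_1|^{\beta+2}\mathbf 1_{\{|Y_1|>r\}}]}{\E[\|Y\|_L^\beta]},$$
so $\tau\to0$. In both cases $1-\tau\to\min\{1,|\beta|\}$, which gives the upper bound. \eop

\section{Remarks}

\begin{rem}
The critical dimensions $2$ and $4$ in Corollary \ref{cor1}(i) are those of the Shephard and Busemann--Petty problems; see \cite{Ko}. In each case the positive answer comes from the Fourier positivity used in \eqref{fourier}. Theorem \ref{th1} shows that Gaussian averaging does not enlarge the range. The obstruction is Lemma \ref{l4}: the exponent $n+\alpha-1$ of a long cylinder passes the scalar critical value $2$ exactly when $\alpha$ passes $3-n$.
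\end{rem}

\begin{rem}
Since $\kappa_n\to0$, Corollary \ref{cor2} shows that no lower bound can be both linear in the degree-two term and independent of the dimension, even for norms. The bounds of \cite{DNS} give up linearity, while Theorems \ref{th2} and \ref{th3} give up independence of the dimension.
\end{rem}

\begin{rem}
Corollary \ref{cor3} does not cover the case $0<\beta<1$, $\alpha\ge\beta$. There, Theorem \ref{th3} gives a lower bound of order $n^{-1}$ for $c_n(\alpha,\beta)$. Letting $\|y\|_L$ tend to $|y_1|$ in \eqref{upper} and using \eqref{nab} at $\rho=1$ gives an upper bound of order $n^{\beta/2-1}$. We expect the upper bound to be the true order, but we have not proved this.
\end{rem}

\end{document}
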